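# The Critical Degree for Model Selection in Polynomial Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—A smooth positive density $f$ on $[0,1]$ is estimated by maximum likelihood in the family whose log-densities are the polynomials of degree $m$, with no restriction on the coefficients. For $n^{9/20}\le m=o(n)$, the maximized log-likelihood ratio is shown to be asymptotic to $m/2+\kappa m^4/n^2$, where $\kappa=(f(0)^{-2}+f(1)^{-2})/384$. The second term is produced by exponentially narrow spikes at the observations near the endpoints. Criteria such as AIC and MDL therefore have a sharp critical degree, equal to $(n^2/2\kappa)^{1/3}$ for AIC. If the search stops short of it, the risk is bounded by a multiple of the index of resolvability, and AIC attains the optimal Sobolev rates with no logarithmic factor. If the search goes beyond it, the squared Hellinger loss is at least of order $n^{-1/3}$, and a search over all degrees is inconsistent. The chi-square approximation to the likelihood ratio statistic holds if and only if $m=o(n^{4/7})$.**

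***Index Terms*—AIC, equilibrium measure, maximum entropy, model selection, resolvability, Wilks' theorem.**

## I. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$, and let $\hat f_m$ maximize the likelihood among the densities $e^q$ with $q\in\mathcal P_m$. This is Neyman's family [18], and $\hat f_m$ is the density of largest entropy whose first $m$ moments agree with those of the sample. It exists almost surely for $m<2n$, since no nonzero nonnegative polynomial of such a degree vanishes at $n$ interior points. For $m\ge2n$ the likelihood is unbounded. The usual way to choose the degree is to minimize

$$-\sum_{i=1}^n\log\hat f_m(X_i)+\lambda m,\qquad 0\le m\le M_n, \tag{1}$$

with $\lambda=1$ for AIC [1] and $\lambda=\frac12\log n$ for MDL [21].

Yang and Barron [23, Example 2] proved a risk bound for a more elaborate criterion. They cut each family into slices according to upper and lower bounds on the log-density, and let the penalty coefficient grow with these bounds and with $\log m$. Every degree is allowed, and the rate is $(\log n/n)^{2s/(2s+1)}$ when $\log f$ has $s$ square-integrable derivatives. They also point out that an argument of Birgé and Massart [6] removes the logarithm for the trigonometric basis but does not cover polynomials.

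In that work the slices are a device for checking a metric dimension assumption. We ask whether they also protect the estimator from something real. How much likelihood can an unconstrained polynomial gain, and when does the plain criterion (1) stop working?

The answer is that the log-likelihood ratio of $\hat f_m$ to $f$ behaves like

$$\frac m2+\kappa\frac{m^4}{n^2},\qquad \kappa=\frac1{384}\left(\frac1{f(0)^2}+\frac1{f(1)^2}\right). \tag{2}$$

The first term is familiar. The second has the following explanation, which Section IV makes precise. The zeros of a polynomial that is bounded on most of the interval crowd toward the endpoints. Within a distance of order $m^2/n^2$ from an endpoint they can be as dense as the data. This zone holds about $k=m^2/n$ observations. A polynomial $r$ of degree $m/2$ can vanish at all of them, be of size $e^{ck}$ between them, and be negligible elsewhere. Subtracting $r^2$ from the log-density makes room for a spike of height $e^{ck}$ at each of these observations. The total gain is of order $k^2$.

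The gain (2) overtakes the penalty $\lambda m$ at

$$m_c=\left(\frac{(\lambda-1/2)\,n^2}{\kappa}\right)^{1/3}. \tag{3}$$

We prove that $m_c$, including its constant, separates success from failure of (1). Below it, the slices and the logarithmic factor can both be dropped. When all degrees are allowed, no penalty of order $m\log n$ is even consistent, so some additional device such as the slices is necessary.

We now compare with earlier work. Barron and Sheu [5] bound the loss of $\hat f_m$ for a predetermined degree with $m^3/n\to0$. Data-driven smooth tests [15], [17] apply (1) to the same family, under sufficient conditions that keep $M_n$ bounded or a small power of $n$. Risk bounds in terms of resolvability go back to Barron and Cover [4], and were developed for general sieves in [3] and for piecewise polynomial exponential families in [9]. Baraud and Birgé [2] handle arbitrary exponential families, with a logarithmic factor, by replacing the likelihood with a different criterion. None of these results locates the point at which (1) fails.

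For the likelihood ratio statistic, Portnoy [19] proved the chi-square approximation in exponential families with $m=o(n^{2/3})$ under moment conditions. The exponent $2/3$ is sharp for testing a Gaussian mean with unknown covariance [14] and for logistic regression with Gaussian design [10]. For Neyman's family we find the exponent $4/7$. Polynomial designs are also extremal in [10], where they inflate the likelihood ratio by a logarithmic factor. Here the inflation factor can be of order $m$.

The endpoint analysis borrows from approximation theory. The growth $e^{cm^2/n}$ of polynomials bounded at $n$ equally spaced points is due to Coppersmith and Rivlin [11]. The constrained equilibrium measures that govern it were introduced by Rakhmanov [20]; see also [12]. We write them as mixtures of arcsine laws, following the idea of Buyarov and Rakhmanov [8]. Our cutoff functions are fast decreasing polynomials in the sense of [16]. To our knowledge, the effect of these phenomena on the likelihood has not been determined before.

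Section II contains the expansion (2) and derives it from four lemmas. Section III applies it to model selection and to testing. The three main lemmas are proved in Section IV. The Appendix contains the fourth lemma's proof, some kernel estimates, and the published results that we use.

## II. Main Results

Throughout, $g=\log f$ is absolutely continuous with $\int_0^1(g')^2<\infty$. In particular, $f$ is bounded away from $0$ and $\infty$. Let

$$W_m=\sum_{i=1}^n\log\frac{\hat f_m(X_i)}{f(X_i)},\qquad m_0=\lceil n^{9/20}\rceil,$$

and for $0\le\alpha\le1$ let

$$\Phi(\alpha)=\int_0^\alpha\frac{(\alpha-t)t^2}{1-t^2}\,dt=\frac{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)-\alpha^2}{2}.$$

*Theorem 1:*

1) For every $\delta>0$ there is $c>0$ such that, with probability tending to one,
$$\max_{m_0\le m\le cn}\left|\frac{W_m}{m/2+\kappa m^4/n^2}-1\right|\le\delta .$$

2) If $f$ is uniform, then
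$$\max_{m_0\le m<2n}\left|\frac{W_m}{m/2+n^2\Phi(m/2n)}-1\right|\to0\quad\text{in probability.}$$

*Remarks:*

1) For the uniform density $\kappa=1/192$, in agreement with $\Phi(\alpha)\sim\alpha^4/12$. At the last degree for which the estimator exists, $W_{2n-1}/n^2\to\log2-\frac12$.
2) The lower limit $m_0$ is chosen for convenience. Some lower limit is needed when $\log f$ is not a polynomial, because of approximation error. Smaller degrees are covered in Section III.

We now set up the proof. Let $P$ be the law of $X_1$, let $P_n$ be the empirical measure, and put $\xi=P_n-P$. We write $Pu$ for $\int u\,dP$. Let $\varphi(u)=e^u-1-u$. For a polynomial $q$ and $u=q-g$, define

$$\Lambda(q)=\sum_{i=1}^nu(X_i)-n\int_0^1(e^q-f)\,dx=n\xi(u)-nP\varphi(u).$$

Maximizing over the constant term normalizes $e^q$, so $W_m=\max_{q\in\mathcal P_m}\Lambda(q)$. If $e^q$ is a density, then $P\varphi(u)$ is the relative entropy $D(f\|e^q)$. We will use the Fenchel inequality

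$$uv-\varphi(u)\le h(v):=(1+v)\log(1+v)-v,\qquad u\in\mathbb R,\ v>-1. \tag{4}$$

Write $x=\sin^2(\theta/2)$ with $0\le\theta\le\pi$, and regard functions of $x$ also as even periodic functions of $\theta$. Then $\mathcal P_m$ consists of the cosine polynomials of degree at most $m$. Let $\rho$ be the distance from $\theta$ to $\{0,\pi\}$. The angle $\Theta_i$ of $X_i$ has density $p=\frac12f\sin\theta$, which is of order $\rho$. Let $g_m\in\mathcal P_m$ be the partial cosine sum of $g$. Since $dg/d\theta$ is square-integrable, $e_m=g_m-g$ satisfies

$$Pe_m^2\le Cm^{-2},\qquad \|e_m\|_\infty\le Cm^{-1/2}. \tag{5}$$

Here and below $n$ is large, and $C,c$ are positive constants that depend on $f$ only through a bound on $\int(g')^2$. All $o(\cdot)$ terms are uniform over the stated range of $m$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $Cn^{-3}$. Put

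$$L=\log n,\quad k=\frac{m^2}n,\quad K=1+k,\quad \theta_0=\frac{KL^4}m,\quad N=n\theta_0^2,\quad \Gamma=C_0\sqrt K\,L^2 .$$

If $f$ is uniform, let $\bar m=2n-1$, $J_m=n^2\Phi(m/2n)$, and $\beta=0$. Otherwise let $\bar m=c_0n$, $J_m=\kappa k^2$, and $\beta=C_1m/n$. The constants $C_0,C_1,c_0$ are fixed in Section IV. Our remainder term is $\zeta_m=N\Gamma+\beta k^2$. Since $N\Gamma=C_0L^{10}K^{5/2}/k$, and $k\ge n^{-1/10}$ for $m\ge m_0$, we have

$$N\Gamma+KL^4=o(\sqrt m+k^2),\qquad m_0\le m<2n. \tag{6}$$

The first lemma describes the endpoints.

*Lemma 1:* Let $m_0\le m\le\bar m$. The following hold w.h.p.

1) The polynomial $q=\log\hat f_m$ satisfies $\|q\|_\infty\le\exp(CKL^2)$. Also $q(X_i)\le U_i+C\Gamma$ for all $i$, where $U_i\ge0$ and $\sum_iU_i\le J_m+C\zeta_m$.
2) There is $z\in\mathcal P_m$ with $\sum_iz(X_i)\ge J_m-C\zeta_m$ and $n\int_0^1(e^z-1)_+\,dx\le CN$.
3) If $m\ge\alpha n$ for a fixed $\alpha>0$, there is a polynomial $r$ of degree at most $m/2$ such that $\sum_ir(X_i)^2\le1$ and $r^2\ge1$ on a set of length at least $c(\alpha)>0$.

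The next two lemmas describe the interior. Let $\ell_1,\dots,\ell_m$ be the nonconstant orthonormal polynomials of $P$, and put

$$v_m=\sum_{j=1}^m\xi(\ell_j)\ell_j,\qquad S_m=nPv_m^2 .$$

Thus $S_m$ is the score statistic, and $\xi(q)=P(qv_m)$ for all $q\in\mathcal P_m$.

*Lemma 2:* Let $m_0\le m\le n/L^{10}$. There is a random variable $A_+\ge0$ with $EA_+\le m/2+CKL^4$ such that, w.h.p.,

$$A_+\le(\tfrac12+o(1))m,\qquad W_m\le A_++J_m+C\zeta_m+o(m).$$

The last term $o(m)$ is absent if $g\in\mathcal P_m$.

*Lemma 3:* Let $m_0\le m\le n/L^{10}$. There is a random $u\in\mathcal P_m$ with $\|u\|_\infty\le CL^{-3/2}$ w.h.p. such that, with $Q=n\xi(u)-\frac n2Pu^2$,

$$E\,nPu^2\le Cm,\qquad E|Q-S_m/2|\le CKL^4,$$
$$E|nPu^3|+E\,nPu^4\le C(kL+\sqrt m\,L^{-2}).$$

*Lemma 4:*

1) For $1\le m\le n/L^2$, $ES_m=m$ and $\operatorname{var}S_m\le Cm$. If $m\to\infty$ in this range, then $(S_m-m)/\sqrt{2m}$ converges in law to $N(0,1)$.
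2) W.h.p., $\max_{m\le m_0}\|v_m\|_\infty\le n^{-1/25}$. For $m\le m_0$, $E\,nP|v_m|^3\le Cm^{3/2}/\sqrt n$.
3) For $a>1$, $E\max_{m\le m_0}(S_m-am)_+$ is bounded by a constant depending only on $a$.

*Proof of Theorem 1:* First let $m_0\le m\le n/L^{10}$. By Lemma 2 and (6), w.h.p.,

$$W_m\le(1+o(1))(m/2+\kappa k^2). \tag{7}$$

For the lower bound, take $u$ from Lemma 3 and $z$ from Lemma 1. Since $g_m+u$ is bounded w.h.p.,

$$W_m\ge\Lambda(g_m+u+z)\ge\Lambda(g_m+u)+J_m-C\zeta_m. \tag{8}$$

On the same event, $\varphi(u+e_m)\le(\frac12+CL^{-3/2})u^2+CL^2e_m^2$. Hence $\Lambda(g_m+u)\ge m/2-\Xi$, where

$$\Xi=|Q-m/2|+CL^{-3/2}nPu^2+CL^2nPe_m^2+|n\xi(e_m)|.$$

By (5) and Lemmas 3 and 4, $E\Xi\le CmL^{-3/2}$. So $\Xi\le\delta m$ except with probability $C\delta^{-1}L^{-3/2}$.

Next let $n/L^{10}<m\le\bar m$. Summing the bounds on $q(X_i)$ in Lemma 1, and using $W_m\ge\Lambda(z)$, we get $|W_m-J_m|\le C(\zeta_m+n\Gamma)$ w.h.p. In this range $m+n\Gamma=o(k^2)$.

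Thus for each fixed $\delta>0$ and each $m_0\le m\le\bar m$,

$$\left|\frac{W_m}{m/2+J_m}-1\right|\le3\delta+C\beta$$

except with probability $O(L^{-3/2})$. Apply this on a geometric grid of degrees with a fixed ratio close to one. The grid has $O(L)$ points, so the total exceptional probability tends to zero. The other degrees are covered because $W_m$ is nondecreasing in $m$ and $\Phi(\alpha)/\alpha^4$ is continuous and positive on $[0,1]$. Finally, $\beta$ is small when $m/n$ is small, and it is zero for uniform $f$. This proves both parts. ∎

## III. Applications

### A. Selecting the Degree

Let $\hat m$ minimize (1), and write $\hat f=\hat f_{\hat m}$. The coefficient $\lambda$ may depend on $n$, subject to $\lambda_0\le\lambda=O(\log n)$ for a fixed $\lambda_0>1/2$. The loss is $d_H^2(f,\hat f)=\int(f^{1/2}-\hat f^{1/2})^2$. The index of resolvability is

$$R_n(f)=\inf_{m\ge0}\left\{\inf_{q\in\mathcal P_m,\ \int e^q=1}D(f\|e^q)+\frac{\lambda(m+1)}n\right\}.$$

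*Theorem 2:* Fix $0<\epsilon<1$ and $\alpha>0$, and let $m_c$ be given by (3).

1) If $\sqrt n\le M_n\le(1-\epsilon)m_c$, then for all large $n$,
$$Ed_H^2(f,\hat f)\le C(\lambda_0)\,R_n(f),$$
where $C(\lambda_0)$ depends only on $\lambda_0$.

2) If $(1+\epsilon)m_c\le M_n<2n$, then
$$\Pr\{d_H^2(f,\hat f)\ge m_c/(4n)\}\to1 .$$
If in addition $M_n=o(n)$, then $\hat m/M_n\to1$ in probability.

3) If $\alpha n\le M_n<2n$, there is $c>0$ such that $\Pr\{d_H(f,\hat f)\ge c\}\to1$.

*Remarks:*

1) By (5), $R_n(f)=O((\lambda/n)^{2/3})$, while $m_c/n$ is of order $(\lambda/n)^{1/3}$. So the loss jumps by a power of $n$ at the critical degree, for every $f$ under consideration. For AIC and the uniform density, $m_c=(96n^2)^{1/3}$, and the jump is from order $1/n$ to order $n^{-1/3}$ or more.
2) The proof of part 3 applies to any penalty that is $o(n^2)$ uniformly over $m<2n$.

*Proof of Theorem 2:* The selected degree maximizes $W_m-\lambda m$.

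*Part 1.* For $m_0\le m\le M_n$ we have $\kappa m^3/n^2\le(1-\epsilon)(\lambda-\frac12)$. By (7), $W_m-\lambda m\le-cm_0$ for all these $m$, except with probability $Cn^{-2}$. For $m=\lceil n^{1/3}\rceil$, (5) and Bernstein's inequality give, w.h.p.,

$$W_m-\lambda m\ge\Lambda(g_m)-\lambda m\ge-CLn^{1/3}.$$

Hence $\hat m<m_0$ except with probability $Cn^{-2}$.

Since $R_n(f)\le CLn^{-2/3}$, we can choose $m^*<m_0$ and a log-density $q^*\in\mathcal P_{m^*}$ such that $D^*=D(f\|e^{q^*})$ satisfies $D^*+\lambda(m^*+1)/n\le2R_n(f)$. Put $\hat q=\log\hat f$, $\hat D=D(f\|\hat f)$, $m'=\max(\hat m,m^*)$, and $v=v_{m'}$. From $\Lambda(\hat q)-\lambda\hat m\ge\Lambda(q^*)-\lambda m^*$ we get

$$n\hat D\le nD^*+nP[v(\hat q-g)]-nP[v(q^*-g)]+\lambda(2m^*-m').$$

Choose $0<a<1<b$ and $\mu$, depending only on $\lambda_0$, with $\frac1{2a}+\frac1{2b}<\mu<\lambda_0$. By (4), when $\|v\|_\infty<a$,

$$v(\hat q-g)\le a\varphi(\hat q-g)+ah(v/a),\qquad -v(q^*-g)\le b\varphi(q^*-g)+bh(-v/b).$$

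By Lemma 4, $ah(v/a)+bh(-v/b)\le\mu v^2$ outside an event of probability $Cn^{-2}$. Off the exceptional events, therefore,

$$(1-a)n\hat D\le(1+b)nD^*+2\lambda m^*+\max_{m\le m_0}(\mu S_m-\lambda_0m)_+ .$$

The last term has bounded expectation by Lemma 4. Since $d_H^2\le\min(\hat D,2)$ and $R_n(f)\ge1/(2n)$, part 1 follows.

*Part 2.* Let $M'\le M_n$ be any integer sequence with $(1+\epsilon)m_c\le M'=o(n)$. Put

$$\Psi(m)=\kappa m^4/n^2-(\lambda-\tfrac12)m=\kappa n^{-2}m(m^3-m_c^3).$$

Then $\Psi(M')\ge c(M'+M'^4/n^2)$. By Theorem 1,

$$W_m-\lambda m=\Psi(m)+o_P(\Psi(M'))$$

uniformly over $m_0\le m\le M'$. For $m<m_0$, $W_m-\lambda m\le W_{m_0}=o_P(\Psi(M'))$. By convexity, $\Psi(m)\le(m/M')\Psi(M')$ for $m\le M'$. It follows that $\hat m\ge(1-o_P(1))M'$. If $M_n=o(n)$, the choice $M'=M_n$ proves the second assertion.

In general, the choice $M'=\lceil(1+\epsilon)m_c\rceil$ shows that $\hat m\ge m:=\lceil(1+\epsilon/2)m_c\rceil$ with probability tending to one. Let $u\in\mathcal P_m$ be as in Lemma 3, and write $d_H=d_H(f,\hat f)$. When $\hat m\ge m$, the likelihood equations give

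$$\xi(u)=\int u(\hat f-f)\le2(Pu^2)^{1/2}d_H+\|u\|_\infty d_H^2 .$$

Subtracting $\frac12Pu^2$ yields $Q/n\le(2+\|u\|_\infty)d_H^2$. Since $Q=(\frac12+o_P(1))m$, the first assertion follows.

*Part 3.* Choose $0<a\le\min(\alpha,c_0)$ so that Theorem 1 holds with $\delta=\frac12$ for $m\le an$. With probability tending to one, $W_{\lfloor an\rfloor}-W_{\lfloor an/2\rfloor}\ge\kappa a^4n^2/4$. This exceeds every penalty, so $\hat m\ge m:=\lfloor an/2\rfloor$. Let $r$ be the polynomial in part 3 of Lemma 1 for this $m$. The likelihood equations give $\int r^2\hat f=P_nr^2\le1/n$. So the set $\{r^2\ge1\}$ has mass at most $1/n$ under $\hat f$ and at least $c$ under $f$. ∎

*Corollary 1:* Use AIC with $\sqrt n\le M_n=o(n^{2/3})$. If $\log f$ belongs to the Sobolev space $W_2^s$ for some integer $s\ge1$, then

$$Ed_H^2(f,\hat f)=O(n^{-2s/(2s+1)}).$$

Indeed, the relative entropy approximation error at degree $m$ is $O(m^{-2s})$; see [5, Sec. 7] and [23, Example 2]. Thus the optimal rate is attained adaptively by unconstrained polynomial families, with Akaike's own coefficient.

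### B. The Chi-Square Approximation

*Theorem 3:* Let $\log f$ be a fixed polynomial. Let $m\to\infty$ with $m<2n$ and $m/n^{4/7}\to t\in[0,\infty]$. If $t<\infty$, then

$$\frac{2W_m-m}{\sqrt{2m}}\to N\big(\sqrt2\,\kappa\,t^{7/2},\,1\big)\quad\text{in law}.$$

If $t=\infty$, the left side tends to $\infty$ in probability. Consequently, for $m\to\infty$, the Kolmogorov distance between the law of $2W_m$ and $\chi^2_m$ tends to zero if and only if $m=o(n^{4/7})$.

*Proof of Theorem 3:* By passing to subsequences, we may treat three ranges separately.

Let $m\le m_0$. By (4) and Lemma 4, w.h.p.,

$$\Lambda(g+v_m)\le W_m\le nPh(v_m). \tag{9}$$

Both bounds are within $nP|v_m|^3=o_P(\sqrt m)$ of $S_m/2$. The conclusion follows from Lemma 4.

Let $m>n/L^{10}$. By Theorem 1, $W_m\ge W_{\lfloor n/L^{10}\rfloor}\ge cn^2/L^{40}$ with probability tending to one. So the statistic tends to $\infty$.

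In the remaining range, put $A_-=Q-\frac n6Pu^3-nPu^4$. By (8) and Lemma 2, on an event $\Omega$ of high probability,

$$A_--C\zeta_m\le W_m-J_m\le A_++C\zeta_m .$$

Lemma 3 and (6) give $E|A_--S_m/2|=o(\sqrt m+k^2)$. Also $E[S_m;\Omega^c]\to0$ by the Cauchy–Schwarz inequality. Since $A_+\ge0$ and $EA_+\le m/2+CKL^4$, the nonnegative variable $(A_+-A_-+2C\zeta_m)1_\Omega$ has expectation $o(\sqrt m+k^2)$. Hence

$$W_m=S_m/2+\kappa m^4/n^2+o_P(\sqrt m+k^2),$$

and Lemma 4 completes the proof. ∎

*Remark:* For a trigonometric family of dimension $m$ that contains $f$, the projection kernel is bounded by $Cm$. Then $\|v_m\|_\infty\to0$ in probability for all $m\le n/L^2$, and (9) gives $W_m=(\frac12+o_P(1))m$ as $m\to\infty$ in that range. So the difference between the two bases noticed in [23] has a counterpart in the likelihood itself.

## IV. Proofs of the Main Lemmas

### A. Proof of Lemma 1

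*Step 1: An explicit potential.* For $a_0,a_1>0$, put

$$\gamma(x)=\big(a_0^2(1-x)+a_1^2x\big)^{-1/2},\qquad T=n\gamma\sin\theta,\qquad c_\pm=|a_0\pm a_1|/2 .$$

The function $(T^2-t^2)/(2n\gamma)^2=x(1-x)-t^2/(2n\gamma)^2$ is a quadratic in $x$ with leading coefficient $-1$. Computing its discriminant shows that, for $0<t<n/c_+$, the sets $I_t=\{T\ge t\}$ are nested intervals with

$$|I_t|^2=(1-c_+^2t^2/n^2)(1-c_-^2t^2/n^2).$$

The arcsine law $\omega_t$ on $I_t$ has density $2n\gamma/(\pi\sqrt{T^2-t^2})$. The Green function

$$G_t(x)=\int\log|x-y|\,d\omega_t(y)-\log(|I_t|/4)$$

vanishes on $I_t$. It increases away from $I_t$, with $|G_t'|=2n\gamma/\sqrt{t^2-T^2}$.

For $0<d<n/c_+$, define

$$\nu=\int_0^d\omega_t\,dt,\qquad U=\int_0^dG_t\,dt,\qquad Z=\{T\le d\}.$$

The measure $\nu$ has mass $d$ and density

$$\frac{d\nu}{dx}=\frac{2n\gamma}\pi\arcsin\min(1,d/T)\le\min\left(n\gamma,\frac d{\sin\theta}\right), \tag{10}$$

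which equals $n\gamma$ on $Z$. The function $U$ differs from $\int\log|x-y|\,d\nu(y)$ by a constant. It is nonnegative and vanishes off $Z$. On each of the two components of $Z$ it is monotone, with

$$|dU/d\theta|=T\operatorname{arccosh}(d/T)\le d. \tag{11}$$

By Fubini's theorem, $\int G_t\,d\omega_s$ equals $\log(|I_s|/|I_t|)$ for $s<t$ and zero for $s\ge t$. Integration by parts gives

$$n\int U\gamma\,dx=\int U\,d\nu=\int_0^d\!\!\int_0^t\log\frac{|I_s|}{|I_t|}\,ds\,dt=\sum_\pm\int_0^d(d-s)\frac{c_\pm^2s^2}{n^2-c_\pm^2s^2}\,ds. \tag{12}$$

For $\gamma\equiv1$ this is $n^2\Phi(d/n)$. In general, for $d\le n/(2c_+)$, it is

$$(a_0^2+a_1^2)\frac{d^4}{24n^2}\big(1+O(d^2/n^2)\big).$$

*Step 2: Comparison with $f$.* Let $\gamma_0$ correspond to $a_0=1/f(0)$ and $a_1=1/f(1)$. The functions $\gamma_\pm=(1\pm\beta)\gamma_0$ have the same form. For uniform $f$ they equal $f$.

For other $f$ we choose the constants as follows. As long as $\beta\le\frac12$ and $d\le m/2$, there is $C_2$ such that $Z\subset\{\rho\le C_2m/n\}$ for both $\gamma_\pm$, and $d/\sin\theta\le nf$ outside this set. Since $f$ is Hölder continuous of order $\frac12$, we have $|f-\gamma_0|\le C\rho$. Take $C_1$ so large that $\gamma_-\le f\le\gamma_+$ on $\{\rho\le C_2m/n\}$. Then take $c_0\le1$ so small that $\beta\le\frac12$ and $m\le n/c_+$ for $m\le\bar m$.

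In all cases, (10) now gives

$$\nu\le nP\ \text{ if }\gamma=\gamma_-,\qquad \nu\ge nP|_Z\ \text{ if }\gamma=\gamma_+. \tag{13}$$

Moreover, $nP(Z)\le Ck$, and $U\le Ck$ by (11).

Let $\Delta=C_3\sqrt K\,L$ with $C_3$ large, and note that $\Delta=o(m)$. For either choice of $\gamma$ and any fixed $d\in[m/2-\Delta,m/2]$, w.h.p.,

$$\sum_{i=1}^nU(X_i)=J_m+O(\zeta_m). \tag{14}$$

Indeed, by Bernstein's inequality the sum is within $Ck(\sqrt{kL}+L)$ of $nPU$. Next, $nPU$ is $1+O(\beta)$ times (12). At $d=m/2$, (12) equals $J_m+O(\beta k^2)$. Its derivative in $d$ is at most $CkL$; for uniform $f$ this uses $d\le n-\frac12$. Since $N\ge KL^8$, all these errors are $O(\zeta_m)$.

*Step 3: Discretization.* W.h.p., the observations are more than $2n^{-6}$ away from each other and from $0$ and $1$. Call a finite set $\mathcal Y\subset[0,1]$ *adapted* to $\nu$ if its points are more than $2n^{-6}$ apart and

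$$\big|\#(\mathcal Y\cap[0,x])-\nu[0,x]\big|\le3\Delta\quad\text{for all }x.$$

The function $y\mapsto\log\max(|x-y|,n^{-6})$ has sup-norm and total variation $O(L)$. Removing the truncation changes its $\nu$-integral by $O(n^{-5})$. Integrating by parts, and choosing $C_0$ large, we obtain for every adapted set

$$\Big|\sum_{y\in\mathcal Y}\log\max(|x-y|,n^{-6})-\int\log|x-y|\,d\nu(y)\Big|\le\Gamma,\qquad0\le x\le1. \tag{15}$$

*Step 4: Proof of part 1.* Take $\gamma=\gamma_-$ and $d=m/2$. By (10) and (13), $w=d\nu/d(nP)$ satisfies $w\le\min(1,Cm/(n\rho))$. Hence $nPw^2\le CkL$. Bernstein's inequality gives, w.h.p.,

$$\sup_x\Big|\sum_{X_i\le x}w(X_i)-\nu[0,x]\Big|\le\Delta-1 .$$

Scan the observations from left to right, and keep those at which the integer part of this running sum increases. Then add or delete at most $\Delta+1$ observations so that exactly $\lfloor m/2\rfloor+1\le n$ remain. The resulting set $\mathcal Y$ is adapted to $\nu$. By (15), the fundamental Lagrange polynomial of a node $y\in\mathcal Y$ is bounded at $x$ by

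$$e^{U(x)-U(y)+2\Gamma}\le e^{U(x)+2\Gamma}.$$

Let $q=\log\hat f_m$ and $\bar q=\max q\ge0$. The uniform density is a competitor, so $\sum_iq(X_i)\ge0$. Therefore $0\le\bar q-q(X_i)\le n\bar q$ for all $i$. By Lukács' theorem,

$$\bar q-q=w_1r_1^2+w_2r_2^2,$$

where $\deg r_j\le\lfloor m/2\rfloor$ and each $w_j$ is one of $1,\ x,\ 1-x,\ x(1-x)$. Thus $r_j(X_i)^2\le n^7\bar q$. Interpolating $r_1$ and $r_2$ on $\mathcal Y$ gives

$$0\le\bar q-q(x)\le\bar q\,e^{2U(x)+C\Gamma},\qquad 0\le x\le1. \tag{16}$$

Markov's inequality bounds $\|q'\|_\infty$ by $2m^2\bar q\,e^{C(k+\Gamma)}$. On the other hand,

$$1=\int e^q\ge e^{\bar q-1}\min(\tfrac12,1/\|q'\|_\infty).$$

So $\bar q\le\log(1+\bar q)+C(k+\Gamma)$, which implies $\bar q\le C(k+\Gamma)$. With (16), this proves the bound on $\|q\|_\infty$.

By (11), $U$ varies by at most $1$ on $[X_i-n^{-6},X_i+n^{-6}]$. Apply Markov's inequality twice on that interval to $\bar q-q$. By (16), $|q''|\le b^2$ there, where $b=e^{U(X_i)+C\Gamma}\ge n^6$. The mean of $q$ over $[X_i-1/b,X_i+1/b]$ is therefore at least $q(X_i)-\frac16$. By Jensen's inequality,

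$$1\ge(2/b)\,e^{q(X_i)-1/6}.$$

Hence $q(X_i)\le U(X_i)+C\Gamma$. Together with (14), this proves part 1.

*Step 5: Proof of parts 2 and 3.* Now take $\gamma=\gamma_+$ and $d=m/2-\Delta$. By (13), $\nu-nP|_Z$ is a positive measure. Let $\mathcal Y$ consist of all observations in $Z$, together with the points at which the distribution function of this measure first reaches each positive integer. The latter points are at least $c/n$ apart. Shift them by at most $n^{-4}$ to separate them from the observations.

By Bernstein's inequality, w.h.p. the counting function of $\mathcal Y$ is within $\Delta$ of $\nu[0,x]$. So $\mathcal Y$ is adapted, nonempty, and has at most $m/2$ points. At most one of them lies within $n^{-6}$ of any given $x$. By (15), a suitable multiple $r$ of $\prod_{y\in\mathcal Y}(x-y)$ satisfies

$$e^{U(x)-3\Gamma}\operatorname{dist}(x,\mathcal Y)\le|r(x)|\le e^{U(x)-\Gamma}. \tag{17}$$

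Every observation is a zero of $r$ or of $U$. Hence $\sum_ir(X_i)^2\le ne^{-2\Gamma}\le1$.

Let $z_0\in\mathcal P_m$ be the convolution in $\theta$ of $(U-4\Gamma)_+$ with the Jackson kernel. This kernel is an even nonnegative trigonometric polynomial of degree at most $m$, has integral one, and is bounded by $Cm(1+m|t|)^{-4}$ on $[-\pi,\pi]$. By (11),

$$z_0\ge0,\qquad|z_0-(U-4\Gamma)_+|\le C.$$

Put $z=z_0-r^2$. W.h.p. the set $Z$ contains at most $CN$ observations. Then

$$\sum_iz(X_i)\ge\sum_iU(X_i)-CN\Gamma\ge J_m-C\zeta_m .$$

We bound $n\int(e^z-1)_+\,dx$ on three sets.

On $\{U>4\Gamma\}$, write $A=e^{U-3\Gamma}$ and $t=\operatorname{dist}(x,\mathcal Y)$. By (17),

$$e^z\le Ce^{-\Gamma}Ae^{-A^2t^2}\le Ce^{-\Gamma}\min(e^{Ck},1/t).$$

This set contributes at most $Cne^{-\Gamma}mK\le C$.

On $\{U\le4\Gamma,\ \rho\le\theta_0\}$ we have $z\le C$. This set contributes at most $Cn\theta_0^2=CN$.

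Finally, $U$ is supported in $\{\rho\le Cm/n\}\subset\{\rho\le\theta_0/2\}$, and $\int U\,d\theta\le Cm\theta_0^2$. So on $\{\rho>\theta_0\}$,

$$(e^z-1)_+\le Cz_0\le C\theta_0^2m^{-2}\rho^{-4}.$$

Since $dx\le\rho\,d\theta$, this set contributes at most $Cn/m^2\le CN$. This proves part 2.

If $m\ge\alpha n$, then (11) gives $U\ge cn>4\Gamma$ on $\{T\le d/2\}$, a set of length at least $c$, with $c$ depending on $\alpha$. Remove from it the points within $n^{-2}$ of $\mathcal Y$, whose total length is at most $2/n$. On what remains, $|r|\ge1$ by (17). This proves part 3. ∎

### B. Proof of Lemma 2

Let $\Pi_l(\theta,\theta')$ be the kernel of the orthogonal projection $\Pi_l$ of $L_2([0,\pi],d\theta)$ onto $\mathcal P_l$. The estimates we need for it are in Lemma 5 of the Appendix. Put

$$\eta(\theta)=\frac m{n\max(\rho,\theta_0)}.$$

Then $\eta\le L^{-4}$ and $nP\eta^2\le CkL$. Suppose that $v=\sum_i\psi_i$ at some $\theta$, where the $\psi_i$ are i.i.d. and centered, and

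$$|\psi_i|\le C\eta,\qquad nE\psi_i^2\le C\eta. \tag{18}$$

Expanding the moments and applying Bernstein's inequality gives

$$Ev^2\le C\eta,\qquad|Ev^3|+Ev^4\le C\eta^2,\qquad|v|\le CL^{-3/2}\ \text{ w.h.p.} \tag{19}$$

*Step 1: A partition of unity.* The estimator $q=\log\hat f_m$ may be exponentially large near the endpoints. We therefore need cutoffs that are exponentially close to polynomials of low degree.

Let $\theta_j=2^j\theta_0$. For $\theta_j<\pi$, convolve the indicator of $\{\rho\ge3\theta_j/4\}$ with the probability kernel proportional to

$$\left(\frac{\sin(Mt/2)}{M\sin(t/2)}\right)^{2\lceil KL^3\rceil},\qquad M=\lceil4\pi e/\theta_j\rceil .$$

The result is a cosine polynomial with values in $[0,1]$ and degree at most $d_j=\lfloor CKL^3/\theta_j\rfloor\le m$. The displayed function has mean at least $1/(2m+1)$, and it is at most $e^{-2KL^3}$ for $\theta_j/4\le|t|\le\pi$. So the convolution is within $e^{-KL^3}$ of $0$ on $\{\rho\le\theta_j/2\}$ and of $1$ on $\{\rho\ge\theta_j\}$. Round it to these values on these two sets, and call the result $F_j$. Put $F_j=0$ when $\theta_j\ge\pi$.

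There are $O(L)$ nonzero functions $\chi_j=F_j-F_{j+1}$. Each is nonnegative, is supported in $\{\theta_j/2\le\rho\le2\theta_j\}$, and lies within $2e^{-KL^3}$ of $\mathcal P_{d_j}$. Their sum is $F_0$.

*Step 2: The upper bound.* With $u=q-g$,

$$W_m=nP_n[(1-F_0)u]-nP[(1-F_0)(e^u-1)]+\sum_j\big\{n\xi(\chi_ju)-nP[\chi_j\varphi(u)]\big\}.$$

The function $1-F_0$ vanishes outside $\{\rho<\theta_0\}$. This set has $nP$-mass at most $CN$, and w.h.p. it contains at most $CN$ observations. By Lemma 1, the first two terms total at most $J_m+C\zeta_m$.

Let $l_j=m+d_j$ and

$$\tilde v_j(\theta)=\frac1{p(\theta)}\int\Pi_{l_j}(\theta,\theta')\,d\xi(\theta').$$

Then $\xi(t)=P(t\tilde v_j)$ for $t\in\mathcal P_{l_j}$, and $P|\tilde v_j|\le Cm$. By the bound on $\|q\|_\infty$ in Lemma 1, $\chi_j(q-g_m)$ is uniformly within $n^{-10}$ of $\mathcal P_{l_j}$. Since $u=(q-g_m)+e_m$,

$$n\xi(\chi_ju)=nP(\chi_ju\tilde v_j)+n\xi(\chi_je_m)-nP(\chi_je_m\tilde v_j)+O(n^{-8}).$$

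By Lemma 5, the summands of $\tilde v_j$ satisfy (18) on the support of $\chi_j$. So w.h.p. $|\tilde v_j|\le CL^{-3/2}$ there. For small $|v|$ we have $h(v)\le v^2/2-v^3/6+v^4$, and this polynomial is nonnegative on $\mathbb R$. Define

$$A_+=\sum_jnP\big[\chi_j(\tilde v_j^2/2-\tilde v_j^3/6+\tilde v_j^4)\big],\qquad V=\sum_jnP(\chi_j\tilde v_j^2).$$

By (4) and the Cauchy–Schwarz inequality, w.h.p.,

$$W_m\le A_++J_m+C\zeta_m+|n\xi(F_0e_m)|+(V\,nPe_m^2)^{1/2}. \tag{20}$$

*Step 3: The sizes of $A_+$ and $V$.* Since $d_j\int\chi_j\,d\theta\le CKL^3$, Lemma 5 gives

$$EV\le\sum_j\Big(\frac{l_j}\pi\int\chi_j\,d\theta+CL^2\Big)\le m+CKL^4 .$$

By (19), $EA_+\le EV/2+CnP\eta^2\le m/2+CKL^4$.

Next, $\sqrt V$ is the norm of a sum of $n$ i.i.d. centered vectors in $\bigoplus_jL_2(\chi_jP)$. Each has squared norm at most $Cn^{-1}\sum_jm/\theta_j\le1$. For a unit vector $(y_j)$ in this space, the inner product with the sum has variance at most

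$$P\Big(\sum_j\Pi_{l_j}(\chi_jy_j)\Big)^2\le C\Big(\sum_j\theta_j^{-1/2}\|y_j\|_{L_2(\chi_jP)}\Big)^2\le C/\theta_0 .$$

Since $L/\theta_0=o(m)$, inequality (21) of the Appendix gives $V\le(1+o(1))m$ w.h.p. Hence

$$A_+\le(\tfrac12+CL^{-3/2})V\le(\tfrac12+o(1))m .$$

Finally, $nPe_m^2\le Cn^{1/10}$ by (5). So the last two terms of (20) are $o(m)$ w.h.p., and they vanish if $g\in\mathcal P_m$. ∎

### C. Proof of Lemma 3

Let $B=\{\rho\ge\theta_0\}$, which has length $|B|=\pi-2\theta_0$. Define

$$u(\theta)=\int_B\frac{\Pi_m(\theta,\theta')}{p(\theta')}\,d\xi(\theta')=\sum_{i=1}^n\psi_i(\theta),$$

where $\psi_i$ is the centered contribution of $\Theta_i$.

We first check (18) at every $\theta$. For $\theta'\in B$ with $\rho(\theta')\ge\rho(\theta)/2$, we have $p(\theta')\ge c\max(\rho(\theta),\theta_0)$, and part 1 of Lemma 5 gives the required bounds. The other $\theta'\in B$ occur only if $\rho(\theta)>2\theta_0$, and for them $|\Pi_m|\le C/\rho(\theta)$. There,

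$$\frac{|\Pi_m|}{p(\theta')}\le\frac C{\rho(\theta)\theta_0},\qquad\int\frac{\Pi_m^2}{p(\theta')}\,d\theta'\le\frac{CL}{\rho(\theta)^2}.$$

Both bounds are at most $Cm/\rho(\theta)$. Thus (18) and (19) hold. This gives the bound on $\|u\|_\infty$, and also

$$|E\,nPu^3|+E\,nPu^4\le CkL .$$

By Lemma 5,

$$E\,n\xi(u)=\int_B\Pi_m(\theta,\theta)\,d\theta-\int_B\Pi_mp\,d\theta=\frac m\pi|B|+O(L),$$

$$E\,nPu^2\le\int_B\int_0^\pi\Pi_m(\theta,\theta')^2\frac{p(\theta)}{p(\theta')}\,d\theta\,d\theta'=\frac m\pi|B|+O(L^2).$$

Hence $EQ\ge m/2-CKL^4$. On the other hand, $Q=nP(uv_m-u^2/2)\le S_m/2$ always, and $ES_m=m$. Therefore $E|Q-S_m/2|\le CKL^4$.

It remains to show that $\operatorname{var}(nPu^3)\le CmL^{-4}$. Put $u_1=u-\psi_1$, which is independent of $\psi_1$ and satisfies the moment bounds in (19). By the Efron–Stein inequality,

$$\operatorname{var}(nPu^3)\le CnE\Big[(nP(u_1^2\psi_1))^2+(nP(u_1\psi_1^2))^2+(nP\psi_1^3)^2\Big].$$

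Given $u_1$, the variable $nP(u_1^2\psi_1)$ is the centered value of $1_B\,\Pi_m(pu_1^2)/p$ at $\Theta_1$. Its contribution is at most

$$\frac{Cn}{\theta_0}\int p^2\,Eu_1^4\,d\theta\le\frac{Cm^2}{n\theta_0}\le CmL^{-4}.$$

By part 2 of Lemma 5, $nP\psi_1^2\le CL^{-4}$ always. By the Cauchy–Schwarz inequality, the other two terms contribute at most

$$Cn^2L^{-4}\,EP(u_1^2\psi_1^2+\psi_1^4)\le CL^{-4}nP\eta^2\le CmL^{-4}.$$

This completes the proof. ∎

## Appendix

We use the following published results.

*Bernstein's inequality.* A sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, is at most $C(\sigma\sqrt L+bL)$ in absolute value except with probability $n^{-20}$. Whenever we use this uniformly in $x$ or $\theta$, we apply it on a grid of mesh $n^{-10}$. This suffices because the sums involved are either monotone before centering, or are polynomials with Lipschitz constants $O(n^4)$, possibly divided by $p$.

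*Bousquet's inequality* [7]. Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in a separable Hilbert space. Suppose that $\|Y_i\|\le b$ and $nE\langle y,Y_1\rangle^2\le\sigma^2$ for all unit vectors $y$. Then for $\delta,t>0$,

$$\Pr\Big\{\Big\|\sum Y_i\Big\|>(1+\delta)E\Big\|\sum Y_i\Big\|+\sigma\sqrt{2t}+(\tfrac13+\delta^{-1})bt\Big\}\le e^{-t}. \tag{21}$$

*Hall's theorem* [13, Theorem 1]. Let $H_n$ be symmetric with $E[H_n(X_1,X_2)\mid X_1]=0$, and put $G_n(x,y)=E[H_n(X_1,x)H_n(X_1,y)]$. If $(EG_n^2+n^{-1}EH_n^4)/(EH_n^2)^2\to0$, then $\sum_{i<j}H_n(X_i,X_j)$ is asymptotically normal with mean zero and variance $\frac12n^2EH_n^2$.

*Polynomial inequalities.* Markov's inequality states that $\|q'\|_\infty\le2m^2\|q\|_\infty/|I|$ on an interval $I$, for $q\in\mathcal P_m$. Lukács' theorem [22, Theorem 1.21.1] states that a polynomial of degree $m$ that is nonnegative on $[0,1]$ equals $r_1^2+x(1-x)r_2^2$ for even $m$ and $xr_1^2+(1-x)r_2^2$ for odd $m$, with each term of degree at most $m$. The square of the $j$th orthonormal Legendre polynomial is at most $C\min(j+1,1/\rho)$ [22, Sec. 7.21 and Theorem 7.3.3].

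*Proof of Lemma 4:* Let $H(x,y)=\sum_{j=1}^m\ell_j(x)\ell_j(y)$. Then $H(x,x)$ is at most the maximum of $q(x)^2/Pq^2$ over $\mathcal P_m$. Since $f$ is bounded below, comparison with the Legendre polynomials gives

$$H(x,x)\le C\min(m^2,m/\rho).$$

For part 1, write

$$S_m=\frac1n\sum_iH(X_i,X_i)+\frac2n\sum_{i<j}H(X_i,X_j).$$

The first term has mean $m$ and variance at most $Cm^2L/n=o(m)$. The second has mean zero and variance $2m(1-1/n)$.

For the limit law, let $\tau=(m/n)^{1/4}$. Restrict $H$ to $\{\rho\ge\tau\}^2$, center it in each variable, and call the result $\tilde H$. Centering is an orthogonal projection that fixes $H$, so

$$E(H-\tilde H)^2\le2\int_{\rho<\tau}H(x,x)\,dP\le Cm\tau=o(m).$$

We may therefore replace $H$ by $\tilde H$ in the second term. As an operator on $L_2(P)$, $\tilde H$ is a contraction, so $EG_n^2\le E\tilde H^2\sim m$. Also $|\tilde H|\le Cm/\tau$, so $E\tilde H^4\le Cm^3/\tau^2$. The ratio in Hall's theorem is $O(1/m+\sqrt{m/n})$, which tends to zero.

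For part 2, $v_m(x)$ is the average of the centered variables $H(x,X_i)$. They have variance $H(x,x)$, and their squares are at most $Cm^2H(x,x)$. Bernstein's inequality gives $\|v_m\|_\infty\le Cm\sqrt{L/n}$ for all $m\le m_0$, w.h.p. Since $m^2\le n$, we also have $Ev_m(x)^4\le CH(x,x)^2/n^2$. Hence

$$E\,nP|v_m|^3\le Cn^{-1/2}\int_0^\pi(m/\rho)^{3/2}\rho\,d\theta\le Cm^{3/2}/\sqrt n .$$

For part 3, apply (21) to $Y_i=n^{-1/2}(\ell_j(X_i))_{j\le m}$ with $\sigma=b=1$. For every $\delta>0$,

$$\Pr\{\sqrt{S_m}>(1+\delta)\sqrt m+C_\delta(1+t)\}\le e^{-t}.$$

Choosing $(1+\delta)^2<a$ gives $E(S_m-am)_+\le C_a\exp(-c_a\sqrt m)$, which is summable in $m$. ∎

*Lemma 5:* Let $m_0\le m\le n/L^{10}$ and $m\le l\le2m$.

1) $|\Pi_l(\theta,\theta')|\le C\min(m,|\theta-\theta'|^{-1})$, and $\int\Pi_l(\theta,\theta')^2\,d\theta'=\Pi_l(\theta,\theta)=l/\pi+O(1/\rho)$.
2) If $\rho(\theta)\ge\theta_0/2$, then $\int\Pi_l(\theta,\theta')^2p(\theta')\,d\theta'\le Cm\rho(\theta)$.
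3) If $0\le\chi\le1$ and $\chi=0$ on $\{\rho<\theta_0/2\}$, then
$$\iint\chi(\theta)\,\Pi_l(\theta,\theta')^2\,\frac{p(\theta')}{p(\theta)}\,d\theta'\,d\theta=\frac l\pi\int\chi\,d\theta+O(L^2).$$

*Proof of Lemma 5:* Part 1 follows from

$$\Pi_l(\theta,\theta')=\frac1{2\pi}\sum_\pm\frac{\sin\big((l+\frac12)(\theta\pm\theta')\big)}{\sin\big((\theta\pm\theta')/2\big)},$$

because $\theta+\theta'$ is at least $|\theta-\theta'|$ away from $\{0,2\pi\}$.

Note that $\int_{-\pi}^\pi|t|\min(m^2,t^{-2})\,dt\le CL$. Part 2 then follows from $p(\theta')\le C(\rho(\theta)+|\theta-\theta'|)$ and $m\theta_0\ge L^4$.

For part 3, use

$$\left|\frac{p(\theta')}{p(\theta)}-1\right|\le C\frac{|\theta-\theta'|}{\rho(\theta)}+C|g(\theta')-g(\theta)|.$$

The first term contributes $O(L^2)$, since $\int\chi/\rho\,d\theta\le CL$. The second contributes $O(L)$, since $\int|g(\theta+t)-g(\theta)|\,d\theta\le C|t|$. The main term is evaluated by part 1. ∎
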